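# A Median Proof of the Sharp Trade-Off for 2-Level SLOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** 2-level SLOPE is the sorted $\ell_1$ estimator whose penalty sequence takes two values. Bu, Klusowski, Rush and Wu [1] gave an explicit, tight curve for its asymptotic trade-off between true positive proportion (TPP) and false discovery proportion (FDP). We give a short proof of their theorem. It rests on two observations: the limiting scalar function is a median of seven numbers, and the same family of medians is available under every prior. As in [1], tightness is over all solutions of the state evolution equation. We show separately that the statement can fail if the calibrated penalty must also be non-negative, and that the same proof then gives the correct curve.

## 1. Introduction

In the linear model
$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w,\qquad \mathbf X\in\mathbb R^{n\times p},$$
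a sparse estimator selects variables through its support. Its TPP is the fraction of true signals that are selected, and its FDP is the fraction of selections that are false. For Gaussian designs with linear sparsity, the LASSO obeys a sharp trade-off between the two [12]. SLOPE [2] minimizes
$$\tfrac12\|\mathbf y-\mathbf X\mathbf z\|^2+\sum_{i=1}^p\lambda_i|z|_{(i)},\qquad \lambda_1\ge\dots\ge\lambda_p\ge0,$$
where $|z|_{(1)}\ge\dots\ge|z|_{(p)}$. Upper and lower bounds on its trade-off appear in [4]. For penalties with two levels, Theorem 5.3 of [1] gives an exact curve, and this is the theorem we reprove.

### 1.1. Earlier proof and related ideas

The only earlier proof we know is the one in [1], whose steps are listed in Table 1. We use none of the lemmas in that table. From the asymptotic theory of SLOPE we take only the results that define the quantities in the theorem.

Several of our tools are known. The variational formula for a sum of largest entries is from [9, 11], and the proximal operator of that sum is computed in [14]. The median form of a scalar proximal operator is due to Li and Osher [8]. Hu and Lu [6] optimize general SLOPE over scalar functions in place of penalties. Three-point priors appear in [4, 12], and our reduction to them is the classical moment argument of [10, 13]. Lemma 5.2 builds on the formula for the derivative of the soft-thresholding risk [5].

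### 1.2. Contributions and organization

1. We prove the trade-off theorem from three elementary lemmas, for every fixed noise level. This includes the construction of a pair witnessing tightness.
2. We determine the exact curve when the calibrated penalty must be non-negative, and show that it can differ from the curve of [1].

| Step | Proof in [1] | This paper |
|---|---|---|
| Limiting scalar function | Case analysis of pool adjacent violators, a discretized variational problem, and quantile areas (Lemma 2.1, Theorem 4.1, Lemma 4.2) | Exchange two minimizations |
| Zero-threshold | Lemma 5.1, via [4, Proposition C.5] | Read off the median |
| Three-point prior | Quoted from [4, Lemma 4.3] | Count linear constraints |

*Table 1: The two proofs.*

Sections 2 and 3 fix notation, Section 4 identifies the limiting scalar function, and Section 5 proves the theorem. Section 6 and the appendix concern the sign of the penalty and are not used in that proof.

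## 2. 2-level sorted $\ell_1$ penalized estimation

Let $0\le a\le b$, $b>0$ and $0<s<1$. We write $\langle b,a;s\rangle$ for the law with mass $s$ at $b$ and mass $1-s$ at $a$. The levels $(b,a)$ are called $(\alpha_1,\alpha_2)$ in [1]. The proximal operator of SLOPE is
$$\operatorname{prox}(\mathbf v;\boldsymbol\theta)=\arg\min_{\mathbf z}\ \tfrac12\|\mathbf v-\mathbf z\|^2+\sum_i\theta_i|z|_{(i)}.$$

For $h\ge0$, define
$$\eta_{a,b,h}(x)=\operatorname{med}\{x-b,\ x-a,\ x+a,\ x+b,\ -h,\ 0,\ h\}.\tag{1}$$
This function is odd. On $[0,\infty)$ it equals $0$, $x-a$, $h$ and $x-b$ in turn, with breakpoints $a$, $a+h$ and $b+h$. Checking the subgradient on these four pieces shows that it is the minimizer over $z$ of
$$\tfrac12(x-z)^2+a|z|+(b-a)(|z|-h)_+ .\tag{2}$$
By substitution, the minimum value of (2) has derivative $-\min\{b-a,(|x|-a-h)_+\}$ in $h$.

## 3. Approximate message passing regime

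We work in the setting of [1].

- (A1) The entries of $\mathbf X$ are i.i.d. $N(0,1/n)$.
- (A2) The entries of $\boldsymbol\beta$ are i.i.d. copies of $\Pi$, with $\mathbb P(\Pi\ne0)=\epsilon\in(0,1)$ and $\mathbb E[\Pi^2\log_+|\Pi|]<\infty$.
- (A3) The entries of $\mathbf w$ are i.i.d. with second moment $\sigma^2\in[0,\infty)$.
- (A4) The penalties are the order statistics of i.i.d. copies of a non-negative, non-zero $\Lambda$, which here has two levels.
- (A5) $n/p\to\delta\in(0,\infty)$.

Suppose the empirical laws of $\mathbf v$ and $\boldsymbol\theta$ converge, together with their second moments, to $V$ and $\Theta$. By [6, Proposition 1], there is a Lipschitz *limiting scalar function* $\eta_{V,\Theta}$ with
$$p^{-1}\|\operatorname{prox}(\mathbf v;\boldsymbol\theta)-\eta_{V,\Theta}(\mathbf v)\|^2\to0 .$$

Let $Z$ be an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. Given a normalized prior $\pi$ and a normalized penalty $\mathrm A=\langle b,a;s\rangle$, put $\eta=\eta_{\pi+Z,\mathrm A}$ and
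$$F[\pi;\mathrm A]=\mathbb E(\eta(\pi+Z)-\pi)^2,\qquad D=\mathbb E\,\eta'(\pi+Z).$$
With $\Pi=\tau\pi$ and $\tau>0$, the two basic equations are
$$\textbf{State evolution:}\quad\tau^2=\sigma^2+\tau^2F/\delta,\tag{3}$$
$$\textbf{Calibration:}\quad\Lambda=\mathrm A\tau(1-D/\delta).\tag{4}$$
Under (A1)–(A5), every $(\Pi,\Lambda)$ has such a normalized form ([6, Theorem 1], [3, Theorem 3]). One sets
$$\mathrm{TPP}^\infty=\mathbb P\big(\eta(\pi+Z)\ne0\mid\pi\ne0\big),\qquad \mathrm{FDP}^\infty=\mathbb P\big(\pi=0\mid\eta(\pi+Z)\ne0\big).$$
By [4, Lemma 3.1], these are the limits in probability of the TPP and FDP of the selection $\{j:|\widehat\beta_j|>\xi\}$, as $p\to\infty$ and then $\xi\to0$.

**Definition 3.1.** A *pair* is any $(\Pi,\Lambda)$ obtained through (4) from a solution $(\pi,\mathrm A,\tau)$ of (3), with $\Pi$ as in (A2).

This is the class over which [1, Section 5] optimizes. It contains every $(\Pi,\Lambda)$ satisfying (A1)–(A5). It does not restrict the sign of $1-D/\delta$, a point we return to in Section 6.

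## 4. The limiting scalar function is a median

**Lemma 4.1.** *Fix $a$, $b$ and a prior $\pi$ with finite variance. For every $s\in(0,1)$ there is an $h\ge0$ such that*
$$\eta_{\pi+Z,\langle b,a;s\rangle}=\eta_{a,b,h}.$$
*Conversely, every $h\ge0$ arises from some $s\in(0,1)$.*

*Proof.* If $a=b$, both sides are soft thresholding. Let $a<b$, and let $\boldsymbol\theta$ have $k=\lfloor sp\rfloor$ entries equal to $b$ and the rest equal to $a$. Then
$$\sum_i\theta_i|z|_{(i)}=a\|\mathbf z\|_1+(b-a)\min_{g\ge0}\Big\{kg+\sum_i(|z_i|-g)_+\Big\},$$
because the expression in braces is at least $\sum_{i\le k}|z|_{(i)}$, with equality at $g=|z|_{(k)}$.

In the proximal problem, minimize over $\mathbf z$ first. By (2), the minimizer is $\eta_{a,b,g}(\mathbf v)$, and the minimum value has derivative $(b-a)(k-pS_p(g))$ in $g$, where
$$S_p(g)=\frac1p\sum_i\min\Big\{1,\frac{(|v_i|-a-g)_+}{b-a}\Big\}.$$
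Since $S_p$ is non-increasing, $\operatorname{prox}(\mathbf v;\boldsymbol\theta)=\eta_{a,b,h_p}(\mathbf v)$, where $h_p$ is the least $g\ge0$ with $S_p(g)\le k/p$.

Take the $v_i$ to be i.i.d. copies of $\pi+Z$. Almost surely, $S_p$ converges pointwise to its mean $S$. As $\pi+Z$ has a positive density, $S$ is continuous and decreases strictly from $S(0)<1$ to $0$. Hence $h_p$ converges to the least $h\ge0$ with $S(h)\le s$, and $\eta_{a,b,h_p}\to\eta_{a,b,h}$ uniformly by (1). For the converse, take $s=S(h)$. ∎

We can therefore change the prior while keeping the scalar function fixed, by readjusting $s$.

## 5. TPP-FDP trade-off for all priors

Write
$$P_a(t)=\mathbb P(|t+Z|>a),\qquad Q(u,a)=\frac{2(1-\epsilon)\Phi(-a)}{2(1-\epsilon)\Phi(-a)+\epsilon u}.$$
Let $\mathcal P(u,a)$ be the set of priors with masses $1-\epsilon$, $\epsilon\rho$, $\epsilon(1-\rho)$ at $0$, $t_1$, $t_2$, where
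$$0\le t_1\le t_2,\qquad 0\le\rho\le1,\qquad \rho P_a(t_1)+(1-\rho)P_a(t_2)=u .$$
For $0<u\le1$, the curve of [1] is $q_{\text{2-level}}(u)=Q(u,\alpha^*(u))$, where
$$\alpha^*(u)=\sup_{\langle b,a;s\rangle}\Big\{a:\ \inf_{\pi\in\mathcal P(u,a)}F[\pi;\langle b,a;s\rangle]\le\delta\Big\}.\tag{5}$$
As in [12], the curve is $0$ at $u=0$. Our proof works equally well if (5) asks for $F\le\delta$ to hold at some $\pi\in\mathcal P(u,a)$.

### 5.1. Main ingredients

A *configuration* $(a,b,h,\mu)$ consists of the parameters of (1) and a probability law $\mu$ on $[0,\infty)$, which represents the signal magnitudes. We write $[t]$ for the unit mass at $t$. The error at signal $t$ is
$$e_t=\eta_{a,b,h}(t+Z)-t=\operatorname{med}\{Z\pm a,\ Z\pm b,\ -t,\ \pm h-t\}.\tag{6}$$
Since $|e_t|\le|Z|+b$, the risk $r(t)=\mathbb Ee_t^2$ is bounded in $t$ and continuous in $(a,b,h,t)$. The *power* and *total risk* of the configuration are
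$$u=\int P_a\,d\mu,\qquad F=(1-\epsilon)r(0)+\epsilon\int r\,d\mu .$$
Because $|x-\eta_{a,b,h}(x)|\ge a$ for $|x|>a$, the triangle inequality in $L^2$ gives
$$\sqrt F\ge a\sqrt{\epsilon u}-1 .\tag{7}$$
In particular, $\alpha^*(u)$ is finite.

Both $u$ and $F$ are affine in $\mu$, so the first ingredient is a general fact about moments.

**Lemma 5.1.** *Let $f_0,\dots,f_d$ be bounded measurable functions and $\mu$ a probability law. Some probability law with at most $d+1$ atoms has the same integrals of $f_1,\dots,f_d$ as $\mu$, and no larger integral of $f_0$.*

The second ingredient converts a small loss of power into a definite reduction of risk.

**Lemma 5.2.** *Multiply $h$ and all signal magnitudes by $c\ge0$, keeping $a$ and $b$ fixed. Then $F-2\epsilon u$ is non-decreasing in $c$.*

### 5.2. Main result

**Theorem 5.3** ([1, Theorem 5.3]). *Fix $\delta>0$, $0<\epsilon<1$ and $\sigma\ge0$. Every pair $(\Pi,\Lambda)$ satisfies*
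$$\mathrm{FDP}^\infty\ge q_{\text{2-level}}(\mathrm{TPP}^\infty).$$
*If $q\ge q_{\text{2-level}}$ is continuous on $[0,1]$, with strict inequality at some $u_0$, then some pair satisfies $\mathrm{FDP}^\infty<q(\mathrm{TPP}^\infty)$.*

*Proof.* **Lower bound.** By Lemma 4.1, the scalar function of a pair is some $\eta_{a,b,h}$. We may assume $h>0$, since $\eta_{a,b,0}=\eta_{b,b,1}$. It then vanishes exactly on $[-a,a]$. Let $\mu$ be the law of $|\pi|$ given $\pi\ne0$. Then
$$\mathrm{TPP}^\infty=u,\qquad\mathrm{FDP}^\infty=Q(u,a),\tag{8}$$
and (3) gives $F\le\delta$.

Apply Lemma 5.1 with $f_0=r$ and $f_1=P_a$. It replaces $\mu$ by a law with at most two atoms, keeping the power $u$ and the bound $F\le\delta$. The resulting prior lies in $\mathcal P(u,a)$. By the converse in Lemma 4.1, it has the same scalar function for a suitable $s$. Thus
$$F\le\delta\quad\Longrightarrow\quad a\le\alpha^*(u)\tag{9}$$
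for every configuration. Since $Q$ decreases in $a$, the bound follows.

**Tightness.** We first find a configuration with finitely many atoms such that
$$F<\delta\qquad\text{and}\qquad Q(u,a)<q(u).\tag{10}$$

Suppose $u_0>0$. The *trivial configuration* $(a,b,0,[0])$ has power $P_a(0)$, and its total risk tends to $0$ as $b\to\infty$. So the set in (5) is non-empty. Choose $a$ in it with $Q(u_0,a)<q(u_0)$. If $u_0=P_a(0)$, the trivial configuration gives (10).

Otherwise, choose $u\in(P_a(0),u_0)$ with $Q(u,a)<q(u)$. By (5) and Lemma 4.1, some configuration with at most two atoms has power $u_0$ and $F<\delta+2\epsilon(u_0-u)$. Scale it as in Lemma 5.2. As $c$ falls from $1$ to $0$, its power moves continuously to $P_a(0)$. When the power equals $u$, the lemma gives $F<\delta$.

Suppose $u_0=0$. Take $b=a\to\infty$ and $\mu=(1-a^{-3})[0]+a^{-3}[a]$. Then $F\to0$ and $u\to0$. Also $u\ge a^{-3}/2$, so $Q(u,a)\to0$, and (10) holds for large $a$.

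It remains to turn (10) into a pair. Add a small positive constant to $a$, $b$, $h$ and every atom; by continuity, (10) is preserved. Now $\pi=(1-\epsilon)[0]+\epsilon\mu$ satisfies (A2), Lemma 4.1 supplies $s$, and (8) holds. If $\sigma>0$, then $\tau=\sigma(1-F/\delta)^{-1/2}$ solves (3).

If $\sigma=0$, raise $a$ and $b$ together, shifting the atoms to the right so that $u$ stays fixed. The shift exists and is continuous, because $P_a(t)$ decreases in $a$ and increases strictly to $1$ in $t\ge0$. By (7), $F$ reaches $\delta$, and then any $\tau>0$ solves (3). Along the way, $Q(u,a)$ only decreases. ∎

### 5.3. Remaining lemma proofs

*Proof of Lemma 5.1.* The mean of the vector $(f_0,\dots,f_d)$ lies in the convex hull of its values. Indeed, otherwise some hyperplane through the mean has all the values on one side. The vector then lies in that hyperplane almost surely, and we conclude by induction on the dimension. So we may assume that $\mu$ has finitely many atoms.

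If it has more than $d+1$, some non-zero change of weights preserves the total mass and the integrals of $f_1,\dots,f_d$. Choose its sign so that the integral of $f_0$ does not increase, and follow it until a weight vanishes. Repeat. ∎

*Proof of Lemma 5.2.* Fix $t\ge0$. After scaling, each entry in (6) is either constant in $c$ or proportional to $c$. The median $e(c)$ is continuous and piecewise equal to one entry, so $e(c)^2$ is non-decreasing. Where $|ct+Z|<a$, we have $e(c)=-ct$. Hence, for $c_1<c_2$,
$$\mathbb Ee(c_2)^2-\mathbb Ee(c_1)^2\ge\int_{c_1}^{c_2}2ct^2\,(1-P_a(ct))\,dc .$$
In the identity
$$1-P_a(x)=e^{-x^2/2}\int_{-a}^a\cosh(xz)\phi(z)\,dz,\tag{11}$$
the integral is non-decreasing in $x\ge0$. Therefore $P_a'(x)\le x(1-P_a(x))$, and the increment above is at least $2P_a(c_2t)-2P_a(c_1t)$. Averaging over $(1-\epsilon)[0]+\epsilon\mu$ proves the lemma. ∎

## 6. TPP-FDP trade-off under non-negative penalties

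By (4), a pair satisfies (A4) exactly when $D<\delta$. This is a real restriction, since the calibration map also takes negative values [3, Proposition II.6]. The corresponding constraint appears in [6].

For a configuration, Stein's identity gives
$$D=(1-\epsilon)\mathbb E[Ze_0]+\epsilon\int\mathbb E[Ze_t]\,\mu(dt).$$
So $D$ is continuous in the parameters and affine in $\mu$. Moreover,
$$D\le\sqrt F\qquad\text{and}\qquad D\le\epsilon u+2(1-\epsilon)\Phi(-a).$$
The witness in Theorem 5.3 can thus be chosen to satisfy (A4) if $\delta\ge1$, or if $\epsilon u_0+2(1-\epsilon)\Phi(-\alpha^*(u_0))<\delta$. In general, the exact curve needs one more constraint and one more atom.

**Proposition 6.1.** *Let $\alpha^+(u)$ be the supremum of $a$ over configurations with at most three atoms, power $u$, $F\le\delta$ and $D<\delta$. Both parts of Theorem 5.3 hold for the class of pairs satisfying (A4), with $\alpha^+$ in place of $\alpha^*$.*

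*Proof.* For the lower bound, add $f_2(t)=\mathbb E[Ze_t]$ in Lemma 5.1.

For tightness, start from a configuration in the definition of $\alpha^+$ and take $c<1$ close to $1$. This scaling and the subsequent small perturbation preserve $D<\delta$. The two explicit families in the proof have $D\le\sqrt F\to0$.

When $\sigma=0$, precede the final path by increasing $b$, and then decreasing $h$ with $b+h$ fixed. These moves preserve $u$ and $a$, and they decrease
$$D=\mathbb P(a<|\pi+Z|<a+h)+\mathbb P(|\pi+Z|>b+h).$$
By (7), the increase of $a$ needed on the final path is bounded independently of $b$ and $h$. So $D<\delta$ along all of it, once $b$ is large and $h>0$ is small. Stop when $F$ first equals $\delta$. ∎

The next result, proved in the appendix, shows that the curve (5) does require the class in Definition 3.1.

**Proposition 6.2.** *There are $\delta$, $\epsilon$ and a continuous curve $q\ge q_{\text{2-level}}$, with strict inequality somewhere, such that every pair with $\Lambda\ge0$ has $\mathrm{FDP}^\infty\ge q(\mathrm{TPP}^\infty)$.*

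## 7. Discussion

Replacing the splitting ratio $s$ by the shared magnitude $h$ separates the scalar function from the prior. The optimization over priors is then linear, and the median formula supplies the monotonicity needed for tightness.

The example in Proposition 6.2 has very small $\epsilon$ and concerns powers close to $1$. We have not determined all $(\delta,\epsilon)$ for which $\alpha^+$ and $\alpha^*$ differ, and we claim no discrepancy in the settings plotted in [1].

## Appendix A. The counterexample

### A.1. A lower bound on the total risk

Let $\psi(x)=\mathbb E(Z-x)_+^2$, and define the following functions of $a$:
$$M=\mathbb E(a-Z)_+,\quad K=\frac{M}{2\mathbb E(Z-a)_+},\quad L=\psi(-a)-2\psi(a),\quad B(a,w)=2\psi(a)+wL .$$
The function $B$ also governs the phase transition of box-constrained basis pursuit [7]. We have $K'>0$, and $\partial_a^2B>0$ for $w\in[0,1]$. The sign of $\partial_aB$ is that of $w(1+K)-1$. As $a\to\infty$, we have $M\sim a$, $L\sim a^2$ and $K\psi(a)\to1$.

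For a configuration, put
$$\omega(t)=\frac{P_a(t)-P_a(0)}{1-P_a(0)},\quad w=\epsilon\int\omega\,d\mu,\quad G=2\psi(a)-r(0)\ge0,\quad k_t=\min\{t,(a-Z)_+\}.$$
Since $e_t\le-k_t$ whenever $k_t>0$,
$$r(t)\ge\mathbb Ek_t^2+\mathbb E(e_t+k_t)^2.\tag{12}$$

**Lemma A.1.** *Let $\nu=\psi(a+1)/6$. Every configuration with $a$ above an absolute constant satisfies*
$$F\ge B(a,w)+G\,\{w[1+(1+\nu)K]-1\}+\epsilon\int\omega(1-\omega)\,d\mu .$$

*Proof.* It suffices to prove, for all $t\ge0$,
$$r(t)-r(0)\ge\omega(t)\,[L+G+(1+\nu)KG+1-\omega(t)].\tag{13}$$
All estimates below are for $a\to\infty$, uniformly in $b$, $h$ and $t$.

Differentiating $r(0)$ in $b$ gives $G=4\int_a^b\int_h^\infty y\phi(x+y)\,dy\,dx$. Use $\phi(x+y)\le e^{-a(x-a)}\phi(a+y)$, and then shift $y$ by $h$. This yields
$$KG\le2M\zeta\min\{b-a,1/a\}\le3\zeta,\qquad\zeta=\min\{1,(1+2ah)e^{-ah-h^2/2}\}.\tag{14}$$

Suppose $t\le a/2$. We have $\mathbb E\eta(t+Z)\le tP_a(t)$ and $\mathbb E\eta(t+Z)^2\ge r(0)$. Expanding the square gives $r(t)-r(0)\ge t^2/2$. Since $P_a'(0)=0$ and $P_a''$ is exponentially small on $[0,a/2]$, we have $\omega(t)=o(a^{-2})t^2$. The bracket in (13) is $O(a^2)$, so (13) holds.

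Now suppose $t>a/2$. Then
$$\psi(-a)-\mathbb Ek_t^2=\mathbb E[(a-Z)^2-t^2;\ a-Z>t]\le(\tfrac34+o(1))a^2\Phi(a-t).$$
Indeed, for $t\le a+1$ the conditional mean is at most $\mathbb E[(a-Z)^2\mid Z<-1]-a^2/4$. For $t>a+1$ it is at most $\int_0^\infty2(t+y)e^{-(t-a)y}dy\le2a+4$. Also $(1-\omega(t))L\sim a^2\Phi(a-t)$. Hence
$$\mathbb Ek_t^2\ge2\psi(a)+\omega(t)L+\tfrac15a^2\Phi(a-t).$$

Next, $e_t\ge Z-b$, and the negative part of $e_t$ is at least $\max\{k_t,\min(t-h,b-Z)\}$. This last quantity equals $k_t$ at $b=a$. Differentiating its square in $b$ gives
$$r(t)\ge\mathbb Ek_t^2+\psi(b)+I,\qquad I=2\int_a^b\mathbb E[x-Z;\ 0<x-Z<t-h]\,dx .$$
Since $1-\omega(t)\le2\Phi(a-t)$, it remains to show that
$$\tfrac1{10}a^2\Phi(a-t)+\psi(b)+I\ge(1+\nu)KG.\tag{15}$$

If $t\le a+h+1$, then (14) gives $KG=O(\Phi(-h-1))=O(\Phi(a-t))$, and (15) follows. Otherwise put
$$d=\min\{b-a,2/a\},\qquad J=\mathbb E[a+2/a-Z;\ a+2/a-Z\ge t-h].$$
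Then $I\ge2d(M-J)$ and $J\le(\Phi(-1)+o(1))a\le M/4$. There are two cases.

- If $b\ge a+2/a$ or $h\ge3/a$, then (14) gives $KG\le Md$. So $I\ge\frac32KG$.
- If not, then $I\ge KG-4J/a$ and $\psi(b)\ge6\nu$. Here $J=O(a)\Phi(a-t)$ for $t\le3a$, and $J=o(\nu)$ for $t>3a$. So the left side of (15) is at least $KG+3\nu\ge(1+\nu)KG$. ∎

### A.2. Proof of Proposition 6.2

**Step 1: parameters.** Fix a large $a_0$, and set
$$\epsilon=\frac1{1+K(a_0)},\qquad\delta_0=B(a_0,\epsilon)=\min_aB(a,\epsilon).$$
As $a_0\to\infty$, we have $\epsilon\sim\psi(a_0)$ and $\delta_0\sim\epsilon a_0^2\to0$. For $\delta\in[\delta_0/2,\delta_0]$, define
$$W(a)=\frac{\delta-2\psi(a)}{L},\qquad U(a)=P_a(0)+(1-P_a(0))\frac{W(a)}\epsilon .$$
Thus $B(a,W(a))=\delta$, and $w\le W(a)$ is equivalent to $u\le U(a)$.

At $\delta=\delta_0$ we have $W(a_0)=\epsilon$, and $U$ has a non-degenerate maximum of $1$ at $a_0$. So we can fix $\theta\in(0,1)$ such that, for all $\delta$ near $\delta_0$,
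$$U''<0\quad\text{and}\quad W[1+(1+\nu)K]>1\qquad\text{on }[a_0-\theta,a_0+\theta].\tag{16}$$
Call a configuration with $F\le\delta$ *low* if $a\le a_0-\theta$, and *high* otherwise.

**Step 2: low thresholds vanish as $u\to1$.** We claim that $F\le\delta_0$ and $a\le a_0-\theta$ imply $a\le C(1-u)$ for a constant $C$.

If not, take a sequence with $(1-u)/a\to0$. Since $1-P_a(t)\ge2a\phi(t+a_0)$, the laws $\mu$ escape to infinity. Pass to limits of $a$, $b$, $h$ in $[0,\infty]$. If $h\to\infty$, then (12) gives $\liminf F\ge B(a,\epsilon)>\delta_0$. If $h$ stays bounded, then $r(0)\ge2\psi(b)$ and $e_t\to Z-b$ on the escaping mass. Fatou's lemma gives
$$\liminf F\ge2(1-\epsilon)\psi(b)+\epsilon(1+b^2)=B(b,\epsilon)+\epsilon\psi(b)>\delta_0,$$
where the bound is infinite if $b=\infty$. Both cases are contradictions.

**Step 3: the low boundary is continuous.** Let $\ell(u)$ be the supremum of $a$ over low configurations of power $u$. For $u$ near $1$, the trivial configuration is one of these. We show that $\ell$ is continuous on some $[u_1,1]$, with $u_1<1$ independent of $\delta$.

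Take a low configuration. We may assume $r(0)\le(1-\epsilon)\delta$. This is automatic if $\int r\,d\mu\ge2\delta$. Otherwise, (12) gives $\int\min(t,1)^2d\mu\le2\delta/\Phi(-1)$, and we switch to $(b,h)=(a_0,0)$. The soft-thresholding bound $r(t)\le\min\{r(0)+t^2,1+a_0^2\}$ of [5] then makes both $r(0)$ and $F$ at most $\delta/2$.

For small $x>0$, put $y=2xa/(\epsilon\sqrt\delta)$. Replacing $\mu$ by $(1-y)\mu+y[0]$ makes $\sqrt F\le\sqrt\delta-xa$. Replacing $a$ by $(1-x)a$ then moves the median (6) by at most $xa$, so $F\le\delta$ still holds. Rescaling the integral in (11) shows that the new power $\tilde u$ satisfies
$$1-\tilde u\le(1-x)e^{xa^2}(1-u)+ya\le(1-x/4)(1-u).$$
The last inequality holds for $u\ge u_1$, with $u_1$ close to $1$, by Step 2.

Scaling as in Lemma 5.2 reaches every smaller power down to $P_{(1-x)a}(0)$. Below that power, the trivial configuration has a larger threshold. Therefore, for $u,u'\in[u_1,1)$,
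$$u'\le u+x(1-u)/4\quad\Longrightarrow\quad\ell(u')\ge(1-x)\ell(u).$$
This gives continuity on $[u_1,1)$, and Step 2 gives continuity at $1$.

**Step 4: the high boundary.** Put $H=W(1+K)$. The derivative $W'=-\partial_aB/L$ has the sign of $1-H$. So $H'>0$ wherever $H=1$, and once $H$ exceeds $1$ it stays above $1$. At $\delta=\delta_0$ we have $H(a_0)=1$, and hence $H(a_0+\theta)>1$.

Fix $\delta<\delta_0$ so close to $\delta_0$ that this inequality and (16) persist. We also require that $U$ have an interior maximizer $\bar a$ on $[a_0-\theta,a_0+\theta]$, with $\bar u=U(\bar a)>u_1$. Now $W<\epsilon$, so $\bar u<1$.

Beyond $a_0+\theta$ we have $H>1$, so $W'<0$ and $U'<0$. Thus $U$ decreases strictly to $0$ on $[\bar a,\infty)$. Let $g:(0,\bar u]\to[\bar a,\infty)$ be its inverse. The second inequality in (16) holds for all $a\ge a_0-\theta$. By Lemma A.1, every high configuration has $w\le W(a)$, and therefore
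$$u\le\bar u\qquad\text{and}\qquad a\le g(u).$$

Conversely, let $0<u<\bar u$ and take $a$ slightly below $g(u)$. Consider $(a,t,t,\rho[0]+(1-\rho)[t])$, with $\rho$ chosen to give power $u$. As $t\to\infty$, we have $e_t\to-(a-Z)_+$ in $L^2$ and $F\to B(a,w)<\delta$. By (9), $\alpha^*\ge g$ on $(0,\bar u)$.

**Step 5: the penalty is negative near $\bar u$.** Take high configurations with $u\to\bar u$. Then $a\to\bar a$ and $w\to\bar w=W(\bar a)$. Lemma A.1 forces $G\to0$ and $\int\omega(1-\omega)\,d\mu\to0$. So mass $1-\bar w$ of the prior tends to $0$, and mass $\bar w$ escapes to infinity.

The squared $L^2$ distance from $e_0$ to $\eta_{a,a,0}(Z)$ is at most $G$, and $|e_t-e_0|\le t$. In the limit, the mass near $0$ therefore contributes $2(1-\bar w)\psi(\bar a)$ to $F$. Since $F\le\delta=B(\bar a,\bar w)$, (12) then forces $e_t+k_t\to0$ in mean square on the escaping mass. By Stein's identity and the relation $\psi(x)-\frac x2\psi'(x)=\Phi(-x)$,
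$$D\to2(1-\bar w)\Phi(-\bar a)+\bar w\Phi(\bar a)=\delta-\tfrac{\bar a}2\,\partial_aB(\bar a,\bar w).$$
Because $P_a(0)$ is strictly decreasing and $W<\epsilon$, the equation $U'(\bar a)=0$ implies $W'(\bar a)>0$. So $\partial_aB(\bar a,\bar w)<0$, and the limit of $D$ exceeds $\delta$. Hence there is $u_2\in(u_1,\bar u)$ such that every high configuration with $u\ge u_2$ has $D>\delta$.

**Step 6: the curve.** Let $\gamma=g$ on $(0,u_2]$ and $\gamma=\ell$ on $[\bar u,1]$. In between, let
$$\gamma(u)=\frac{(\bar u-u)\,g(u)+(u-u_2)\,\ell(u)}{\bar u-u_2}.$$
Then $\gamma$ is continuous, and $\gamma\le\alpha^*$ by (9) and Step 4. The inequality is strict on $(u_2,\bar u)$, where $\ell<g$. By Steps 4 and 5, every configuration with $F\le\delta$ and $D\le\delta$ has $a\le\gamma(u)$.

Set $q(u)=Q(u,\gamma(u))$ and $q(0)=0$. This curve is continuous at $0$, because $U(a)\asymp a^{-2}$ as $a\to\infty$. By (8), it has all the properties claimed. ∎
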